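\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{\textbf{A Short Convergence Proof for\\ Equitable Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning trains one model across clients whose data may differ greatly. The \texttt{Equitable-FL} algorithm of Upadhyay and Hashemi gives every cluster of clients the same weight, and its $\mathcal{O}(1/\sqrt K)$ rate over $K$ rounds was derived through five lemmas. We prove this rate from one short lemma, which follows a single random client and bounds its drift by one linear inequality. The original bound also needs a correction: as stated, it is false when the smoothness constant $L$ exceeds $192$. Under the original hypotheses, step size and output distribution, we prove it exactly as stated for $L\le 8\ln 2$, and for every $L$ up to an explicit factor bounded in terms of $L$ alone. Adjusting the output distribution makes this factor linear in $L$, which is the best possible order.
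\end{abstract}

\section{Introduction}
In Federated Learning (FL), clients take several gradient steps on their own data and a server averages the resulting models~\cite{mcmahan}. When clients fall into groups of unequal size, plain averaging favors the larger groups. Upadhyay and Hashemi~\cite{uh} address this with \texttt{Equitable-FL}, which clusters the participants by their activation vectors and weights the clusters equally. Their main theorem bounds the expected squared gradient at a random iterate, with no convexity assumption and no bound on how much the clients differ.

An analysis of this algorithm has to account for client sampling, local drift, a proximal term and gradient noise. The proof in~\cite{uh} introduces an averaged local sequence. It bounds the three pairwise distances between the local, averaged and global models, and also the gradients along each local trajectory. This paper shows that one distance suffices.

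The contributions are the following.
\begin{itemize}
\item We give a self-contained proof consisting of one lemma and a telescoping sum. It needs no averaged sequence, no sampling-variance formula and no bound on gradients along the local trajectories.
\item Under the hypotheses of~\cite[Theorem 1]{uh}, we obtain its $\mathcal{O}(1/\sqrt K)$ rate for every $L$. We obtain its inequality, with all constants unchanged, for $L\le 8\ln2\approx5.5$ (Theorem~\ref{thm:main}).
\item We show that the unchanged inequality cannot be proved for all $L$. On two quadratic clients, its left side equals $L/192$ times its right side, whichever iterate is returned (Proposition~\ref{prop:example}). We prove a corrected bound that matches this factor up to an absolute constant.
\end{itemize}

\section{Related Work}
\textbf{Analyses without Bounded Dissimilarity.} The only earlier analysis of \texttt{Equitable-FL} that we know is~\cite{uh}, which builds on Das et al.~\cite{das}. Both control heterogeneity through $\|\nabla f_i\|^2\le 2Lf_i$. Khaled and Richt\'arik~\cite{kr} use this inequality for SGD and telescope the resulting recursion with geometric weights. We keep both devices. Huang et al.~\cite{hlp} treat FedAvg with full participation in this way, and Wang et al.~\cite{whjp} extend the analysis to partial participation. The latter is the closest recent work. It reaches its one-round inequality through eight lemmas, with separate estimates for the sampling error, the drift and the dissimilarity along trajectories. These two papers allow more general noise and obtain a speedup in the number of clients, which we do not. They do not cover a proximal term or cluster weights.

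\noindent\textbf{Proximal Updates and Client Drift.} The local update is that of FedProx~\cite{fedprox}. Yuan and Li~\cite{yl} analyze FedProx without a dissimilarity condition, for Lipschitz losses and approximately solved proximal subproblems. We take from the FedNova analysis~\cite{fednova}, which assumes bounded dissimilarity, the observation that proximal SGD sums its gradients with geometric weights. Measuring drift from the global model~\cite{scaffold,hlp} and assigning trajectories to idle clients~\cite{whjp} are also established devices, and absorbing a maximum into the left side of an inequality is the usual short-time estimate for differential equations. What we add is their combination with a reduction to one random client, after which a single estimate replaces the separate ones.

\section{Background and Preliminaries}
We use the notation of~\cite{uh}.

\subsection{Federated Learning Setup}
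There are $n$ clients, partitioned into clusters $\gamma_1,\dots,\gamma_C$. Client $i$ has the loss $f_i(\w)=\Ex_{\bm x\sim\mathcal D_i}[\ell(\bm x,\w)]$ on $\mathbb R^d$, and the equitable objective is
\begin{equation}
f(\w)=\sum_{i=1}^n\pi_if_i(\w),\qquad \pi_i=\frac1{C|\gamma_q|}\quad\text{for } i\in\gamma_q .
\end{equation}
From a fixed $\w_0$, each round $k=0,\dots,K-1$ has three stages.

\noindent\textbf{Downlink Communication}: A random set $\mathcal S_k$ of $r$ clients receives $\w_k$, and each sets $\w^i_{k,0}=\w_k$.

\noindent\textbf{Local Computation}: With step size $\eta>0$, proximal parameter $\mu\ge0$ and fresh batches $\mathcal B^i_{k,\tau}$,
\begin{equation}\label{eq:local}
\w^i_{k,\tau+1}=\w^i_{k,\tau}-\eta\big(\widetilde\nabla f_i(\w^i_{k,\tau};\mathcal B^i_{k,\tau})+\mu(\w^i_{k,\tau}-\w_k)\big),\qquad \tau=0,\dots,E-1.
\end{equation}

\noindent\textbf{Uplink Communication}: The server splits $\mathcal S_k$ into $C$ groups using the activation vectors. A client in a group of size $m$ gets weight $p_k^i=1/(Cm)$, and
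\begin{equation}
\w_{k+1}=\sum_{i\in\mathcal S_k}p_k^i\w^i_{k,E}.
\end{equation}
For the analysis, we let the idle clients run~\eqref{eq:local} as well and give them weight $p_k^i=0$.

\section{Equitable Clustering through a Single Client}
This section states the original claim, describes our approach and gives the main result.

\subsection{Problem statement and Motivation}
The parameter conditions of~\cite[Theorem 1]{uh} are
\begin{equation}\label{eq:params}
\eta=\frac1{4E\sqrt{3LK}},\quad \eta LE\le\frac12,\quad \eta\mu E\le\frac12,\quad \mu<1,\quad
K\ge\max\Big\{\frac{3L}{32},\frac{\mu^2}{12L},\frac{\mu^2}{108L^3}\Big\}.
\end{equation}
For $\theta\ge0$, define a distribution on $\{0,\dots,K-1\}$ by
\[
\mathbb P_\theta(k)=\frac{(1+\theta)^{K-1-k}}{Z_\theta},\qquad Z_\theta=\sum_{j=0}^{K-1}(1+\theta)^j .
\]
The output index $k^*$ is always drawn independently of the run. In~\cite{uh} it has law\footnote{The numerator is misprinted in the statement in~\cite{uh}, with base $1+\zeta-1$. The proof there, and normalization, require $1+\zeta$.} $\mathbb P_\zeta$, where
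\[
\zeta=\eta^2E^2\Big(9\eta L^2E+4\eta\mu E+6L\Big(1+\frac{4\eta^2\mu^2E^2}{18}\Big)\Big).
\]
The claim is that the four assumptions of Section~\ref{sec:conv} give $\Ex\|\nabla f(\w_{k^*})\|^2\le\mathcal R$, where
\begin{multline}\label{eq:R}
\mathcal R=\frac1{1-\mu}\bigg[\frac{16\sqrt{3L}\,f(\w_0)}{\sqrt K}+\frac{\sqrt L\,\sigma^2}{2E\sqrt{3K}}+\frac{\sigma^2}{36E^2K}+\frac{(2+E)L\sigma^2}{36K}\\
+\frac{\mu\sigma^2}{6ELK}+\frac{\sigma^2}{18CELK}\Big(L^2+\frac\mu2\Big)\sum_{q=1}^C\frac1{|\gamma_q|}\bigg].
\end{multline}
When the proof in~\cite{uh} replaces $\sum_i\pi_i\|\nabla f_i\|^2$ by its upper bound $2Lf$, the factor $2L$ is lost. That step is therefore justified only for $L\le\frac12$, and Section~\ref{sec:example} shows that the conclusion itself fails for large $L$. Our aim is a short proof that recovers $\mathcal R$ throughout the former range and remains correct for every $L$.

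\subsection{Framework: One Random Client}
The argument has three steps. First, smoothness bounds $f$ above by a convex quadratic. Measured by this quadratic, the server's average is no worse in expectation than the model of one client drawn from $\pi$. This removes both the clusters and the sampling from the problem. Second, the proximal term is linear, so it can be summed exactly and creates no error term. Third, the largest root-mean-square displacement $D$ of the random client satisfies $D\le U+bD$ with $b\le\frac12$. Here $U$ bounds the displacement it would have if its gradient were frozen at $\w_k$. This one inequality controls both the bias and the second moment of a round.

\subsection{Convergence Analysis}\label{sec:conv}
We state the assumptions of~\cite{uh} in the form in which they are used.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
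\end{assumption}

\begin{assumption}[\textbf{Non-negativity}]\label{as:nonneg}
$f_i\ge0$ for every $i$.
\end{assumption}
Together these give $0\le f_i(\w-\nabla f_i(\w)/L)\le f_i(\w)-\|\nabla f_i(\w)\|^2/(2L)$, and hence
\begin{equation}\label{eq:self}
\sum_i\pi_i\|\nabla f_i(\w)\|^2\le2Lf(\w).
\end{equation}

\begin{assumption}[\textbf{Bounded Variance}]\label{as:var}
The noise $\bm\xi^i_{k,\tau}=\widetilde\nabla f_i(\w^i_{k,\tau};\mathcal B^i_{k,\tau})-\nabla f_i(\w^i_{k,\tau})$ has mean zero given the earlier rounds and local steps, and $\Ex\|\bm\xi^i_{k,\tau}\|^2\le\sigma^2$.
\end{assumption}
Since the gradients grow at most linearly, induction shows that all iterates are square integrable. Every expectation below is therefore finite.

\begin{assumption}[\textbf{Existence of Clusters}]\label{as:clusters}
The set $\mathcal S_k$ is uniform among the $r$-subsets that meet every cluster, independently of the earlier rounds and of the batches. The server's groups are the sets $\mathcal S_k\cap\gamma_q$.
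\end{assumption}
This assumption is worded informally in~\cite{uh}. The form above spells out what the proof there uses when it replaces, in expectation, an average over the sampled part of $\gamma_q$ by the average over $\gamma_q$. The weights within a cluster sum to $1/C$ and have equal means by symmetry. Thus
\begin{equation}\label{eq:weights}
p_k\text{ is a probability vector, independent of }(\w^i_{k,\tau})_{i,\tau},\text{ with }\Ex[p_k^i]=\pi_i .
\end{equation}
We use nothing else about the sampling or the clustering. Throughout, let
\begin{equation}\label{eq:const}
\kappa=1+10\eta L(E-1),\qquad \alpha=\kappa\eta^2L^2E^2,\qquad \nu=\kappa\eta L\sigma^2 .
\end{equation}
Note that $1\le\kappa\le6$ when $\eta LE\le\frac12$. Appendix~\ref{app} proves the following theorem.

\begin{theorem}[\textbf{Convergence of Equitable-FL}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:clusters} and the conditions~\eqref{eq:params} hold.
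\begin{itemize}
\item[(a)] If $k^*$ has the original law $\mathbb P_\zeta$, then
\[
\Ex\|\nabla f(\w_{k^*})\|^2\le\max\big\{1,\tfrac12e^{\kappa L/48}\big\}\,\mathcal R .
\]
In particular, $\Ex\|\nabla f(\w_{k^*})\|^2\le\mathcal R$ whenever $L\le8\ln2$.
\item[(b)] If $k^*$ has law $\mathbb P_\alpha$, then
\[
\Ex\|\nabla f(\w_{k^*})\|^2\le\max\{1,\kappa L/24\}\,\mathcal R .
\]
\end{itemize}
\end{theorem}

Since $\kappa\le6$, both factors are bounded in terms of $L$ alone. The original algorithm and output rule therefore have rate $\mathcal O(1/\sqrt K)$ for every $L$. The factor in (a) also equals one for $L\le33$ if $E=1$ or $K$ is large enough, because then $\kappa$ is equal or close to one and $48\ln2>33$.

\begin{remark}
The extra factor arises because the step size in~\eqref{eq:params} scales as $1/\sqrt L$ rather than $1/L$. For $\eta=1/(4EL\sqrt{3K})$, any $\mu\ge0$ and $K\ge\mu^2/(12L^2)$, we have $\alpha K\le\frac18$. Inequality~\eqref{eq:general} below then gives, for $k^*\sim\mathbb P_\alpha$,
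\[
\Ex\|\nabla f(\w_{k^*})\|^2\le\frac{12\sqrt3\,Lf(\w_0)}{\sqrt K}+\frac{\kappa\sigma^2}{4E\sqrt{3K}} .
\]
\end{remark}

\section{A Two-Client Example}\label{sec:example}
We now test the bound on an instance that can be solved exactly. It shows that some correction is unavoidable, and it plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[\textbf{Necessity of a factor of order $L$}]\label{prop:example}
Let $E=1$ and let $L,K,\mu,\eta$ satisfy~\eqref{eq:params}. There is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:clusters} for which
\[
\Ex\|\nabla f(\w_k)\|^2=\frac{(1-\mu)L}{192}\,\mathcal R>0\qquad\text{for every }k .
\]
\end{proposition}
\begin{proof}
Take $d=C=r=1$, $n=2$ and $\ell(x,w)=\frac L2(w-x)^2$. One client holds the single data point $1$ and the other holds $-1$. Then $\sigma=0$, the clustering is trivial, and $f(w)=\frac L2(w^2+1)$. With $s=\eta L$, the algorithm reads $w_{k+1}=(1-s)w_k\pm s$ with independent fair signs. Hence
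\[
\Ex[w_{k+1}^2]=(1-s)^2\,\Ex[w_k^2]+s^2 .
\]
Start at the fixed point $w_0^2=s/(2-s)$ of this recursion. Then $f(w_0)=L/(2-s)$, and for all $k$,
\[
\Ex|f'(w_k)|^2=\frac{L^2s}{2-s}=\eta L^2f(w_0),\qquad\text{while}\qquad \mathcal R=\frac{4f(w_0)}{(1-\mu)\eta K}.
\]
The ratio is $(1-\mu)\eta^2L^2K/4=(1-\mu)L/192$.
\end{proof}

Taking $\mu=0$ refutes the original inequality for every $L>192$ and every $K\ge3L/32$, whatever the law of $k^*$. For example, $L=384$ and $K=72$ give $\eta=1/1152$, a left side of $29491.2$, and $\mathcal R=14745.6$. The proposition also shows that the linear growth in Theorem~\ref{thm:main}(b) cannot be improved.

\section{Conclusion and Future Work}
The convergence of \texttt{Equitable-FL} follows from one drift estimate for one random client. The argument gives the original rate for all $L$, the original inequality for $L\le8\ln2$, and a correction of optimal order for large $L$, where that inequality is false. We have not decided whether the uncorrected inequality holds for all admissible parameters when $8\ln2<L\le192$. It is also open whether the factor for the original output distribution must grow exponentially in $L$.

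\appendix
\section{Theorems and Lemmas}\label{app}
Write $F_k=\Ex f(\w_k)\ge0$ and $G_k=\Ex\|\nabla f(\w_k)\|^2$. Define the weights $\beta_j=\eta(1-\eta\mu)^j$ and the effective step size $h=\sum_{j=0}^{E-1}\beta_j$. When $\eta\mu E\le\frac12$, Bernoulli's inequality gives $0<\eta(1-j\eta\mu)\le\beta_j\le\eta$ for $j<E$, so
\begin{equation}\label{eq:h}
\tfrac34\eta E\le\big(1-\tfrac12\eta\mu E\big)\eta E\le h\le\eta E .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round} below, $F_{k+1}\le(1+\theta)F_k-\frac h2(G_k-\nu)$ for every $\theta\ge\alpha$. Multiply by $(1+\theta)^{K-1-k}$, sum over $k$, and use $F_K\ge0$:
\begin{equation}\label{eq:tele}
\sum_{k=0}^{K-1}(1+\theta)^{K-1-k}G_k\le\frac{2(1+\theta)^KF_0}{h}+\nu Z_\theta .
\end{equation}
It remains to compare constants. Since $\eta^2E^2=1/(48LK)$,
\[
\alpha K=\frac{\kappa L}{48},\qquad
\frac4{\eta EK}=\frac{16\sqrt{3L}}{\sqrt K},\qquad
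2\nu=\frac{\sqrt L\,\sigma^2}{2E\sqrt{3K}}+\frac{5(E-1)}{12E^2}\cdot\frac{L\sigma^2}{K}.
\]
The coefficient $\frac{5(E-1)}{12E^2}$ vanishes for $E=1$ and is at most $\frac5{48}<\frac{2+E}{36}$ for $E\ge2$. The first, second and fourth terms of~\eqref{eq:R} therefore give
\begin{equation}\label{eq:compare}
\frac{4F_0}{(1-\mu)\eta EK}+2\nu\le\mathcal R .
\end{equation}

(a) The condition $K\ge\mu^2/(108L^3)$ says that $\eta\mu E/L\le\frac32$. Hence
\[
\zeta K=\frac1{48}\Big(9\eta LE+\frac{4\eta\mu E}L+6+\frac43\eta^2\mu^2E^2\Big)\le\frac1{48}\Big(\frac92+6+6+\frac13\Big)<\ln\frac32 .
\]
Take $\theta=\max\{\alpha,\zeta\}$, so that $e^{\theta K}\le M:=\max\{2,e^{\kappa L/48}\}$. We have $\mathbb P_\zeta(k)\le(1+\theta)^{K-1-k}/K$ and $Z_\theta\le Ke^{\theta K}$. Thus~\eqref{eq:tele} and~\eqref{eq:compare} yield
\[
\sum_k\mathbb P_\zeta(k)G_k\le e^{\theta K}\Big(\frac{2F_0}{hK}+\nu\Big)\le M\Big(\frac{2F_0}{(1-\mu)\eta EK}+\nu\Big)\le\frac M2\,\mathcal R .
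\]
The middle inequality follows from~\eqref{eq:h}. If $L\ge1$, then $\eta E\le\frac12$, so $h\ge(1-\mu)\eta E$. If $L<1$, then $\alpha K\le\frac18$, so $e^{\theta K}\eta E/h\le\frac32\cdot\frac43\le M$. Finally, $M=2$ when $L\le8\ln2$, because $\kappa\le6$.

(b) Take $\theta=\alpha$ in~\eqref{eq:tele} and divide by $Z_\alpha$. Using $(1+\alpha)^K=1+\alpha Z_\alpha$, $Z_\alpha\ge K$ and~\eqref{eq:h}, we get
\begin{equation}\label{eq:general}
\sum_k\mathbb P_\alpha(k)G_k\le\frac{8(1+\alpha K)F_0}{3\eta EK}+\nu .
\end{equation}
This holds for any step size allowed in Lemma~\ref{lem:round}. Under~\eqref{eq:params} we have $\frac23(1+\alpha K)\le\max\{1,2\alpha K\}=\max\{1,\kappa L/24\}$, and~\eqref{eq:compare} gives the result.
\end{proof}

\subsection{The Lemma and Its Proof}
\begin{lemma}\label{lem:round}
Under Assumptions~\ref{as:smooth}--\ref{as:clusters}, if $\eta LE\le\frac12$ and $\eta\mu E\le\frac12$, then
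\[
F_{k+1}\le(1+\alpha)F_k-\frac h2(G_k-\nu).
\]
\end{lemma}
\begin{proof}
Draw a client $I\sim\pi$ independently of everything else. Put $\bm\delta_\tau=\w^I_{k,\tau}-\w_k$ and $\bm\xi_\tau=\bm\xi^I_{k,\tau}$. We use the norm $\rms{X}=(\Ex\|X\|^2)^{1/2}$ on random vectors, and set
\[
D=\max_{0\le\tau\le E}\rms{\bm\delta_\tau}<\infty .
\]

\emph{Reduction to one client.} By the smoothness of $f$ and the convexity of $\|\cdot\|^2$,
\[
f(\w_{k+1})\le f(\w_k)+\sum_ip_k^i\Big(\langle\nabla f(\w_k),\w^i_{k,E}-\w_k\rangle+\frac L2\|\w^i_{k,E}-\w_k\|^2\Big).
\]
By~\eqref{eq:weights}, taking expectations replaces $p_k^i$ with $\pi_i$. Hence
\begin{equation}\label{eq:one}
F_{k+1}\le F_k+\Ex\langle\nabla f(\w_k),\bm\delta_E\rangle+\frac L2D^2 .
\end{equation}

\emph{The drift.} The update~\eqref{eq:local} reads $\bm\delta_{\tau+1}=(1-\eta\mu)\bm\delta_\tau-\eta\big(\nabla f_I(\w_k+\bm\delta_\tau)+\bm\xi_\tau\big)$. Since $\bm\delta_0=0$, it unrolls to
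\[
-\bm\delta_\tau=\underbrace{\sum_{t=0}^{\tau-1}\beta_{\tau-1-t}\big(\nabla f_I(\w_k)+\bm\xi_t\big)}_{\bm u_\tau}
+\underbrace{\sum_{t=1}^{\tau-1}\beta_{\tau-1-t}\big(\nabla f_I(\w_k+\bm\delta_t)-\nabla f_I(\w_k)\big)}_{\bm v_\tau}.
\]
Each $\bm\xi_t$ has mean zero given $\w_k$, $I$ and $\bm\xi_0,\dots,\bm\xi_{t-1}$. So the vectors $\nabla f_I(\w_k),\bm\xi_0,\dots,\bm\xi_{E-1}$ are orthogonal in mean square. With~\eqref{eq:self} and $\sum_{j<E}\beta_j^2\le\eta h$, this gives, for $\tau\le E$,
\[
\rms{\bm u_\tau}\le U:=\big(2Lh^2F_k+\eta h\sigma^2\big)^{1/2}.
\]
Smoothness and the triangle inequality give
\[
\rms{\bm v_\tau}\le bD,\qquad\text{where}\quad b:=L\sum_{j=0}^{E-2}\beta_j\le\min\{Lh,\ \eta L(E-1)\}\le\frac12 .
\]
Therefore $D\le U+bD$, that is, $D\le U/(1-b)$.

\emph{The descent.} We have $\Ex[\bm u_E\mid\w_k]=h\nabla f(\w_k)$. By the Cauchy--Schwarz and Young inequalities,
\[
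\Ex\langle\nabla f(\w_k),\bm\delta_E\rangle\le-hG_k+bD\sqrt{G_k}\le-\frac h2G_k+\frac{b^2}{2h}D^2\le-\frac h2G_k+\frac{Lb}2D^2 .
\]
Substituting this and the bound on $D$ into~\eqref{eq:one},
\[
F_{k+1}\le F_k-\frac h2G_k+\frac{1+b}{(1-b)^2}\Big(L^2h^2F_k+\frac h2\eta L\sigma^2\Big).
\]
Here $\frac{1+b}{(1-b)^2}\le1+10b\le\kappa$, because $(1+10b)(1-b)^2-(1+b)=b(1-2b)(7-5b)\ge0$. The lemma now follows from $h\le\eta E$ and the definitions~\eqref{eq:const}.
\end{proof}

\end{document}
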